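# The Extent of the Continuum: Which Paths Heterogeneous-Agent Mirror Learning Can Follow, and at What Price

Claude

*Autonomous unpublished manuscript*

## Abstract

*Heterogeneous-Agent Mirror Learning* (HAML) turns a choice of drift functionals into a monotonically improving algorithm for cooperative multi-agent reinforcement learning (MARL). We ask the converse question: which learning paths can some choice of drift produce? No HAML agent ever makes a losing update, so one might expect only paths along which every agent improves. The answer is different. At each state, join two agents if their pairwise advantage matrix can have rank at least three, and call the connected components *coalitions*. Away from a null set of policies, we prove that HAML can trace a smooth path to arbitrary accuracy if and only if no coalition loses along it. When every coalition gains, we also find the exact asymptotic cost. Accuracy $\varepsilon$ with steps of size $\eta\ll\varepsilon$ takes $(W+o(1))/(\varepsilon\eta)$ iterations, where $W$ is given by a semidefinite program. In almost every game with at least three actions per agent, the whole team is one coalition. One sufficiently costly action then lets the drift select any deterministic Nash equilibrium from the uniform policy.

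## 1 Introduction

Mirror learning [2] explains a range of policy optimisation methods by one device, a *drift functional* that penalises the policy update. Kuba et al. [1] carried it over to cooperative MARL. In their HAML template, agents update one after another, each maximising its multi-agent advantage minus a drift. Their Fundamental Theorem states that every resulting algorithm improves monotonically and has only Nash equilibria as limit points. They present HATRPO and HAPPO [3] as instances and suggest that most of this continuum of algorithms remains unexplored.

The theorem describes what the members of the continuum have in common. It does not say how much they can differ. A designer who tunes or meta-learns a drift needs to know this. Can a drift lead the team to an equilibrium that requires one agent to move steadily against its own advantage function? Does updating agent by agent exclude improvements that a central optimiser could make?

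In this paper we answer these questions. The mechanism is *lending*. Two agents can oscillate in directions to which each is indifferent, and thereby pass improvement from one to the other. Whether they can do so is decided by the rank of their pairwise advantage matrix. We prove that chains of such pairs are the only channel for lending, which characterises the paths that HAML can trace (Theorem 1). We then show that a single choice of drifts can imitate an entire learning rule (Theorem 2), compute the number of iterations that lending costs (Theorem 3), and derive the consequences for equilibrium selection (Theorem 4).

These results concern exact tabular updates. Our drifts are built with knowledge of the game and the target, so they measure what the template can express.

## 2 Problem Formulations

Consider a finite cooperative Markov game $\langle\mathcal N,\mathcal S,\boldsymbol{\mathcal A},r,P,\gamma,d\rangle$ with $n\ge2$ agents, $|\mathcal A^i|\ge2$, $\gamma\in[0,1)$ and $d>0$. Let $\Pi$ be the space of joint product policies. The symbols $J$, $V_\pi$, $Q_\pi$, $\rho_\pi$ and $P_\pi$ denote the return, the two value functions, the discounted state occupancy and the state transition matrix.

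As in [1], $Q^I_\pi(s,a^I)$ averages $Q_\pi$ over the agents outside $I$. The multi-agent advantages are $A^I_\pi=Q^I_\pi-V_\pi$ and $A^i_\pi(s,a^I,a^i)=Q_\pi^{I,i}-Q^I_\pi$. All of these are rational in $\pi$, without poles on $\Pi$.

**Credit.** A *slot* is a pair $b=(s,i)$. Let $T_b$ be the zero-sum vectors in $\mathbb R^{\mathcal A^i}$. The tangent space of $\Pi$ is $T=\bigoplus_bT_b$, with the Euclidean norm, and $v_b$ denotes the $T_b$-component of $v$. Let $g_b(\pi)\in T_b$ be $Q^i_\pi(s,\cdot)$ minus its arithmetic mean. The *credit* of $b$ in direction $v$ is
$$\omega_b(\pi;v)=\langle g_b(\pi),v\rangle=\sum_{a^i}v^i(a^i|s)\,A^i_\pi(s,a^i).$$
For a set $B$ of slots, $\omega_B=\sum_{b\in B}\omega_b$. Differentiating the Bellman equation gives
$$\big[(I-\gamma P_\pi)\,dV_\pi(v)\big](s)=\sum_i\omega_{s,i}(\pi;v),\qquad dJ(v)=\sum_{s,i}\rho_\pi(s)\,\omega_{s,i}(\pi;v).\tag{1}$$

Let $\Pi_1$ be the set of interior policies at which every $g_b$ is non-zero. We assume that no $g_b$ vanishes identically, so that $\Pi_1$ is open and has full measure. "Smooth" means $C^\infty$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$, $\eta$ or the run.

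**Runs.** In a step from $\pi$ to $\hat\pi=\pi+\Delta$, let $I$ be the agents that precede $i$. The *gain* of slot $b=(s,i)$ is
$$G_b=\mathbb E_{(a^I,a^i)\sim\hat\pi}\big[A^i_\pi(s,a^I,a^i)\big]=\langle\tilde g_b,\Delta\rangle,\qquad|\tilde g_b-g_b(\pi)|\le C|\Delta|,\tag{2}$$
where $\tilde g_b\in T_b$ is the centred vector $\mathbb E_{a^I\sim\hat\pi}[Q^{I,i}_\pi(s,a^I,\cdot)]$. A HAML agent maximises, over a neighbourhood of its policy, a state average of its gain minus a non-negative drift.

A **HAML run** is any sequence of policies in which each step has all gains non-negative for some order of the agents. This follows from the statewise condition on which the guarantees of the template rest [1, Lemmas 2 and 3]. Our impossibility results apply to all runs.

Our constructions use a small part of the template. A **quadratic HAML algorithm** has unrestricted neighbourhoods, uniform sampling and drift distributions, and drifts $\frac12\langle\Delta_b,M_{b,I}(\pi)\Delta_b\rangle$. Here $M_{b,I}(\pi)$ is positive definite on $T_b$ and continuous in $\pi$. These are positive drift functionals in the sense of [1, Definition 1].

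**Definition 1.** A run $\pi_0,\dots,\pi_K$ **$\varepsilon$-traces** a path $p:[0,1]\to\Pi$ if there are times $0=t_0<\dots<t_K=1$ such that $\pi_k$ and $\pi_{k+1}$ are within $\varepsilon$ of $p(t)$ for all $t\in[t_k,t_{k+1}]$.

Finally, a *strict Nash equilibrium* is a deterministic policy at which every unused action of every agent has $A^i_\pi(s,a^i)<0$.

## 3 The State of Affairs

### 3.1 Individual *vs.* Joint Improvement

Two small games show that a non-negative gain at every step can be either a weak or a strong restriction.

**Proposition 1 (Lending by Lifting).** *Consider one state and two agents with actions idle, lift and work. The team earns 1 for each agent that works, and 1 if both lift. Then*
$$(\text{work},\text{idle})\to(\text{work},\text{lift})\to(\text{lift},\text{lift})\to(\text{lift},\text{work})\to(\text{idle},\text{work})$$
*is a HAML run.*

Indeed, every step is unilateral and all five joint actions earn 1. Yet the first agent has moved from its weakly dominant action to a strictly dominated one, and its teammate has paid for the move.

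**Proposition 2 (Trap of Binary Actions).** *Consider one state, an agent $0$ with a distinguished action $\dagger$, and $k\ge5$ agents with actions $\{0,1\}$. Let*
$$r=\prod_{j=1}^ka^j+2^{2-k}\sum_{j=1}^k(1-a^j)-L\cdot\mathbf 1[a^0=\dagger].$$
*For large $L$, the return increases strictly along the segment from the uniform policy to an optimal policy. Nevertheless, every HAML run from the uniform policy satisfies $J/J^*\le(4k+1)/2^k$ forever.*

### 3.2 A Look at Earlier Work

**Mirror learning.** Later work supplies more instances and extensions of HAML [4, 5], analyses sequential updates with lower variance [6], and places HAML within broader frameworks [7]. Lu et al. [8] search the single-agent drift space by meta-learning. We know of no earlier description of the paths that the template can produce. Our step from improving updates to drifts (Lemma 5) is a discrete relative of the fact that a flow with a strict Lyapunov function is a gradient flow for some metric [9].

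**Paths in games.** Improvement paths [10], myopic adjustment [11] and best-response flows in potential games [12] impose individual improvement. Satisficing paths [13] let unsatisfied players move freely. The closest in spirit are the voting theorems of McKelvey [14] and Schofield [15], in which locally approved moves can lead almost anywhere.

**Non-holonomic control.** Moving in a forbidden direction by fast oscillation is classical [16, 17], and our construction is a form of convex integration [18]. Gauthier and Zakalyukin [19] computed exact constants for following a path inside a thin tube under equality constraints on the velocity. Theorem 3 is a one-sided, discrete counterpart. The new content here is the rank criterion, the proof that pairwise links exhaust all lending in a Markov game, the resulting cost formula, and the realisation within HAML.

## 4 A Converse to Heterogeneous-Agent Mirror Learning

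### 4.1 Setting up Coalitions

**Definition 2.** Agents $i\ne j$ are **linked** at $(s,\pi)$ if the matrix $A^{i,j}_\pi(s,\cdot,\cdot)$ has rank at least three.

- The **groups** at $\pi$ are the connected components, state by state, of the links present at $\pi$.
- The **coalitions** are the connected components, state by state, of the links present at some policy.
- A policy in $\Pi_1$ is **regular** if its groups are the coalitions.

We regard groups and coalitions as sets of slots. Minors of $A^{i,j}_\pi$ are rational in $\pi$, so regular policies form an open set of full measure. In particular, the coalitions can be read off from the advantage function of one randomly drawn policy. An agent with two actions is always alone.

For $\pi\in\Pi_1$, the *neutral directions* are $Z_b(\pi)=\{v\in T_b:\omega_b(\pi;v)=0\}$ and $Z(\pi)=\bigoplus_bZ_b(\pi)$. Define the symmetric bilinear form
$$H_\pi(u,v)=\sum_s\sum_{i\ne j}\sum_{a^i,a^j}u^i(a^i|s)\,v^j(a^j|s)\,A^{i,j}_\pi(s,a^i,a^j),$$
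and let $\tilde H_\pi$ be the symmetric operator that represents it on $Z(\pi)$. Two agents are linked exactly when $H_\pi$ couples their neutral directions (Lemma 2).

For slot weights $\lambda$, let $\Lambda$ multiply each $T_b$ by $\lambda_b$. Put
$$\|\lambda\|_\pi=\tfrac12\big\|\Lambda\tilde H_\pi-\tilde H_\pi\Lambda\big\|_{\rm op},\qquad w_\pi(x)=\sup\big\{-\langle\lambda,x\rangle:\ \lambda\ge0,\ \|\lambda\|_\pi\le1\big\}.$$

**Definition 3.** The **price** of a smooth path $p$ in $\Pi_1$ is $W(p)=\int_0^1w_{p(t)}\big(\omega(p(t);p'(t))\big)\,dt$, where $\omega=(\omega_b)_b$.

The price does not depend on the parametrisation. The supremum is a semidefinite program, with the same commutator constraint as Connes' spectral distance [20].

### 4.2 Which Paths HAML Can Follow

The main tool converts improvement by groups into improvement by every agent, through an arbitrarily small deformation.

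**Lemma 1 (Lending).** *Let $U\subset\Pi_1$ be compact. Let $X$ be a smooth vector field near $U$ that gives every group at every $\pi\in U$ positive credit, scaled so that $dJ(X)=1$. Then there is a compact neighbourhood $U'$ of $U$ and, for all small $\varepsilon$, a smooth injection $\Phi_\varepsilon:U'\to\Pi_1$ with*
$$|\Phi_\varepsilon(\pi)-\pi|\le\varepsilon+C\varepsilon^2,\qquad|D\Phi_\varepsilon X|\le C/\varepsilon,\qquad\omega_b(\Phi_\varepsilon(\pi);D\Phi_\varepsilon X)\ge c\ \text{ for all }b.$$
*If $U$ is the image of an orbit segment $p$, one can have $\Phi_\varepsilon(p(0))=p(0)$. If moreover $p$ is regular and $\delta>0$ is given, one can also have $\limsup_{\varepsilon\to0}\varepsilon\cdot\mathrm{length}(\Phi_\varepsilon\circ p)\le W(p)+\delta$.*

One might hope that more elaborate oscillations could pass credit between coalitions. They cannot, however many iterations are allowed.

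**Theorem 1 (The Converse Theorem of HAML).** *For a smooth path $p$ of regular policies, the following are equivalent.*

1. *For every $\varepsilon>0$, some HAML run $\varepsilon$-traces $p$.*
2. *$\omega_B(p(t);p'(t))\ge0$ for every coalition $B$ and every $t$.*
3. *For every $\varepsilon>0$, some quadratic HAML algorithm started at $p(0)$ has an initial segment of iterates that $\varepsilon$-traces $p$ and is the same under all update orders.*

The drift need not be tailored to one initial policy.

**Theorem 2 (One Drift per Learning Rule).** *Let $U$ be a compact set of regular policies. Let $X$ be a smooth vector field near $U$ that gives every coalition positive credit on $U$. For every $\varepsilon>0$ there is a single quadratic HAML algorithm that $\varepsilon$-traces every orbit segment of $X$ in $U$, when started at its initial point, under all update orders.*

### 4.3 The Price of Lending

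Let $K_p(\varepsilon,\eta)$ be the least number of iterations of a HAML run that $\varepsilon$-traces $p$ with steps $|\pi_{k+1}-\pi_k|\le\eta$.

**Theorem 3 (Exact Price).** *Let $p$ be a smooth path of regular policies along which every coalition has positive credit. Then $W(p)<\infty$, and*
$$\varepsilon\,\eta\,K_p(\varepsilon,\eta)\longrightarrow W(p)\qquad\text{as }\varepsilon\to0\text{ and }\eta/\varepsilon\to0.$$
*Moreover, $W(p)>0$ if and only if some slot has negative credit somewhere on $p$. In that case $K_p(\varepsilon,\infty)=\Theta(\varepsilon^{-2})$. The upper bounds are attained by quadratic HAML algorithms, under all update orders.*

### 4.4 Equilibria in Generic Games

Call a smooth path in $\Pi$ *jointly improving* if $\sum_i\omega_{s,i}(p;p')>0$ for all $s$ and $t$. This is ordinary strict policy improvement for a central controller. Such a path may touch the boundary and may pass through irregular policies.

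**Theorem 4 (Three Actions Are Enough).** *Fix everything except the reward. For Lebesgue-almost every $r$, the uniform policy is regular, and at each state all agents with at least three actions form one coalition. If every agent has at least three actions, the following also hold for every regular $\pi_0$.*

1. *Every jointly improving path from $\pi_0$ has Property 3 of Theorem 1.*
2. *If such a path ends at a strict Nash equilibrium, some quadratic HAML algorithm reaches that equilibrium from $\pi_0$ in finitely many iterations and stays there, under all update orders.*
3. *With one state the converse holds. If a HAML algorithm with positive drifts converges from $\pi_0$ to a strict Nash equilibrium, then a jointly improving path leads from $\pi_0$ to it.*

## 5 Examples and Consequences

**Two agents.** Let $\sigma_s>0$ be the largest singular value of $H_\pi$ on $Z_{s,1}\times Z_{s,2}$, for two agents linked at every state. Then $\|\lambda\|_\pi=\frac12\max_s\sigma_s|\lambda_{s,1}-\lambda_{s,2}|$. For a jointly improving path this gives
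$$W(p)=\int_0^1\sum_s\frac2{\sigma_s}\max\{0,-\omega_{s,1},-\omega_{s,2}\}\,dt .$$

In the lifting game, let $x$ and $y$ be the two probabilities of lifting. The neutral directions are $(y-1,1,-y)$ and $(x-1,1,-x)$, and $H$ pairs them to 1. At $x=y=\frac13$ this gives $\sigma=\frac9{14}$. Start from the uniform policy. Let the first agent shift mass $\frac1{10}$ from work to idle at constant speed, while the second shifts $\frac15$ from idle to work. The fastest HAML run traces this path in $(\frac{14}{45}+o(1))/(\varepsilon\eta)$ iterations.

**One costly action.** The improvement that one agent obtains by abandoning a bad action can pay for the movements of the whole team.

**Corollary 1 (The Drift Selects the Equilibrium).** *Suppose every agent has at least three actions, and let $r=r_0-L\cdot\mathbf 1[a^1=\dagger]$ with $L>n|\mathcal A^1|/(1-\gamma)$. For almost every $r_0$ with values in $[0,1]$, every deterministic Nash equilibrium is the limit of some quadratic HAML algorithm started at the uniform policy.*

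This includes the team optimum and the worst deterministic equilibrium. Proposition 2 shows that the assumption on the number of actions cannot be dropped, since its trap survives small perturbations of the reward.

## 6 Conclusion

Along regular paths, the only restriction that the HAML template imposes is that no coalition loses. Coalitions are determined by a rank condition on the multi-agent advantage, and lending within them has an exact asymptotic price. In generic games with three or more actions per agent, HAML can follow every jointly improving path from a regular start. Membership in the template therefore says little about which equilibrium an algorithm selects. We have not characterised the equilibria that large steps can reach in games with several states.

## References

[1] J. G. Kuba, X. Feng, S. Ding, H. Dong, J. Wang, Y. Yang. Heterogeneous-agent mirror learning: A continuum of solutions to cooperative MARL. arXiv:2208.01682, 2022.

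[2] J. G. Kuba, C. Schroeder de Witt, J. Foerster. Mirror learning: A unifying framework of policy optimisation. ICML, 2022.

[3] J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. ICLR, 2022.

[4] Y. Zhong et al. Heterogeneous-agent reinforcement learning. JMLR, 2024.

[5] J. Liu et al. Maximum entropy heterogeneous-agent reinforcement learning. ICLR, 2024.

[6] B. G. Le, V. C. Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

[7] Z. Li. A unified perspective on cooperative multi-agent reinforcement learning. arXiv:2612.35016, 2026.

[8] C. Lu et al. Discovered policy optimisation. NeurIPS, 2022.

[9] T. Bárta, R. Chill, E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. Monatsh. Math., 2012.

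[10] D. Monderer, L. Shapley. Potential games. Games Econ. Behav., 1996.

[11] J. Swinkels. Adjustment dynamics and rational play in games. Games Econ. Behav., 1993.

[12] B. Swenson, R. Murray, S. Kar. On best-response dynamics in potential games. SIAM J. Control Optim., 2018.

[13] B. Yongacoglu, G. Arslan, L. Pavel, S. Yüksel. Paths to equilibrium in games. arXiv:2403.18079, 2024.

[14] R. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. J. Econ. Theory, 1976.

[15] N. Schofield. Instability of simple dynamic games. Rev. Econ. Stud., 1978.

[16] W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. Math. Ann., 1939.

[17] H. Sussmann, W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. IEEE CDC, 1991.

[18] M. Gromov. *Partial Differential Relations*. Springer, 1986.

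[19] J.-P. Gauthier, V. Zakalyukin. On the codimension one motion planning problem. J. Dyn. Control Syst., 2005.

[20] A. Connes. Compact metric spaces, Fredholm modules, and hyperfiniteness. Ergodic Theory Dynam. Systems, 1989.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

---

## A Proofs of Preliminary Results

### A.1 Proof of Proposition 2

Let $x_j$ be the probability that agent $j$ plays 1. While all $x_l\le\frac12$, the derivative of the expected reward in $x_j$ is $\prod_{l\ne j}x_l-2^{2-k}\le-2^{1-k}$. With one state, a gain equals the change in expected reward caused by that agent's move. By induction, no $x_j$ ever increases. This remains true after a small perturbation of $r$.

The expected reward therefore stays at most $2^{-k}+k2^{2-k}$, whereas the optimum is 1. Along the segment to an optimal policy, the last term of $r$ contributes $L/|\mathcal A^0|$ to the derivative of the expected reward. The other terms contribute an amount bounded independently of $L$. ∎

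### A.2 Neutral Directions and Transfers

**Lemma 2.** *Let $\pi\in\Pi_1$.*

*(a) If $u\in Z(\pi)$ and $v\in T$, then $\langle Dg_b(\pi)[u],v\rangle=H_\pi(v_b,u)$.*

*(b) The rank of $A^{i,j}_\pi(s,\cdot,\cdot)$ is two plus the rank of $H_\pi$ on $Z_{s,i}\times Z_{s,j}$.*

*Proof.* (a) By (1), $dV_\pi(u)=0$, and hence $dQ_\pi(u)=0$. Apart from $Q_\pi$, the vector $g_{s,i}$ depends only on the policies $\pi^j(\cdot|s)$ with $j\ne i$, and it is linear in each. The product rule gives the formula with $Q^{i,j}_\pi$ in place of $A^{i,j}_\pi$. The two versions agree because $v_b$ sums to zero.

(b) Use the basis of $\mathbb R^{\mathcal A^i}$ formed by $\pi^i(\cdot|s)$, $g_{s,i}$ and a basis of $Z_{s,i}$, and likewise for $j$. The bilinear form $A^{i,j}_\pi(s,\cdot,\cdot)$ becomes
$$\begin{pmatrix}0&|g_{s,j}|^2&0\\|g_{s,i}|^2&*&*\\0&*&H_\pi|_{Z_{s,i}\times Z_{s,j}}\end{pmatrix}.$$
Row and column operations with the first row and column remove the starred entries. ∎

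Call $(e,f)\in Z(\pi)^2$ a *unit pair* if $|e\cos\theta+f\sin\theta|\le1$ for all $\theta$. Its *transfer* is the vector with entries
$$\Theta_b(e,f)=\tfrac12\big[H_\pi(f_b,e)-H_\pi(e_b,f)\big].$$
The map $\Theta$ is bilinear and antisymmetric, and its entries at each state sum to zero. Let $\mathcal C_\pi$ be the convex hull of the transfers of unit pairs. It is compact.

**Lemma 3.** *Let $\pi\in\Pi_1$, and let $x$ have a non-negative sum over every group at $\pi$. Then $w_\pi(x)<\infty$, and $x+w_\pi(x)\,\mathcal C_\pi$ contains a non-negative vector. Among such pairs with $\pi$ regular, $w_\pi(x)$ is continuous in $(\pi,x)$.*

*Proof.* The $(b,b')$ block of the commutator is $\lambda_b-\lambda_{b'}$ times that of $\tilde H_\pi$. By Lemma 2(b), $\|\lambda\|_\pi=0$ exactly when $\lambda$ is constant on groups.

Subtracting from $\lambda\ge0$ its minimum on each group preserves $\|\lambda\|_\pi$ and does not decrease $-\langle\lambda,x\rangle$. Consider the compact set of unit vectors $\lambda\ge0$ whose minimum on every group is zero. On this set $\|\lambda\|_\pi>0$, and $w_\pi(x)$ is the maximum of $0$ and the ratios $-\langle\lambda,x\rangle/\|\lambda\|_\pi$. This proves finiteness. It also proves continuity, because the set is the same for all regular $\pi$.

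Next,
$$\langle\lambda,\Theta(e,f)\rangle=\tfrac12\big\langle f,(\Lambda\tilde H_\pi-\tilde H_\pi\Lambda)e\big\rangle.\tag{3}$$
The commutator is antisymmetric, so a non-zero norm is attained on an orthonormal pair, which is a unit pair. Hence the support function of $\mathcal C_\pi$ is $\|\lambda\|_\pi$.

If $x+w_\pi(x)\mathcal C_\pi$ missed the non-negative orthant, separation would give $\lambda\ge0$ with $\langle\lambda,x\rangle+w_\pi(x)\|\lambda\|_\pi<0$. After rescaling $\lambda$, this contradicts the definition or the finiteness of $w_\pi(x)$. ∎

### A.3 From Curves to Drifts

**Lemma 4.** *Let $q$ be a $C^1$ curve in $\Pi$ with $\omega_b(q;q')\ge\theta|q'|$ for all $b$, where $\theta>0$. The step between the ends of any arc of length $0<l\le c\theta$ has all gains positive, in every order.*

*Proof.* By (2), $\tilde g_b$ is within $Cl$ of $g_b(q(t))$ throughout the arc. Thus $G_b=\int\langle\tilde g_b,q'\rangle\ge(\theta-Cl)\,l>0$. ∎

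**Lemma 5.** *Let $U\subset\Pi$ be compact and $F:U\to\Pi$ continuous. Suppose every step $\pi\to F(\pi)$ has all gains positive in every order. Then some quadratic HAML algorithm updates each $\pi\in U$ to $F(\pi)$, in every order.*

*Proof.* Fix a slot $b$ and a predecessor set $I$. For $\pi\in U$, let $\Delta=F(\pi)-\pi$ and take $\tilde g_b$ from (2). Use the BFGS formula
$$M_{b,I}(\pi)=\mathrm{Id}-\frac{\Delta_b\Delta_b^\top}{|\Delta_b|^2}+\frac{\tilde g_b\tilde g_b^\top}{\langle\tilde g_b,\Delta_b\rangle}.$$
This operator is continuous in $\pi$, is positive definite on $T_b$, and maps $\Delta_b$ to $\tilde g_b$. Extend its matrix logarithm continuously to $\Pi$ by Tietze's theorem, and exponentiate.

Suppose the predecessors have moved to their components of $F(\pi)$. At slot $b$ the agent then maximises $\langle\tilde g_b,v\rangle-\frac12\langle v,M_{b,I}v\rangle$. The unique unconstrained maximiser is $v=\Delta_b$, which is feasible. Induction along the order completes the proof. ∎

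## B Proof of the Lending Lemma

**Step 1: choosing transfers.** At a point $\pi_0\in U$, apply Lemma 3 to $x=\omega(\pi_0;X)-\delta_1\mathbf 1$ with $\delta_1>0$ small. This gives finitely many unit pairs $(e_\ell,f_\ell)$ and weights $\mu_\ell\ge0$, of total $w_{\pi_0}(x)$, such that
$$\omega_b(\pi;X)+\sum_\ell\mu_\ell\,\Theta_b(e_\ell,f_\ell)>0\quad\text{for all }b\tag{4}$$
holds at $\pi=\pi_0$.

Extend the pairs over $\Pi_1$ by orthogonal projection onto $Z(\pi)$. They are smooth and remain unit pairs, and (4) persists near $\pi_0$. Since (4) is convex in the weights, a partition of unity gives finitely many smooth unit pairs and smooth weights $\mu_\ell(\pi)\ge0$ for which (4) holds on a compact neighbourhood $U'$ of $U$. If $U$ is regular, the continuity in Lemma 3 lets us also arrange
$$\sum_\ell\mu_\ell(\pi)\le w_\pi(\omega(\pi;X))+\delta\quad\text{on }U.\tag{5}$$

**Step 2: a neutral loop.** Choose smooth functions $\chi_\ell:[0,1]\to[0,1]$ with disjoint supports in $(0,1)$, such that $\kappa_\ell=\int\chi_\ell^2>0$ and $\int\chi_\ell\le(1+\delta)\kappa_\ell$. Fix a large $R$. For $\tau\in[0,R]$, put
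$$u(\pi,\tau)=\sum_\ell\chi_\ell(\tau/R)\Big[e_\ell\cos\frac{\mu_\ell\tau}{\kappa_\ell}+f_\ell\sin\frac{\mu_\ell\tau}{\kappa_\ell}\Big],$$
and extend it with period $R$. Then $u$ is smooth, $u\in Z(\pi)$, $|u|\le1$ and $u(\pi,0)=0$. Define
$$\psi_b=H_\pi(\partial_\tau u_b,u)=\tfrac12\partial_\tau H_\pi(u_b,u)+\Theta_b(u,\partial_\tau u).$$
The first term has mean zero over a period. By antisymmetry, the second equals $\sum_\ell\chi_\ell^2(\mu_\ell/\kappa_\ell)\Theta_b(e_\ell,f_\ell)$. The mean of $\psi_b$ is therefore $\bar\psi_b=\sum_\ell\mu_\ell\Theta_b(e_\ell,f_\ell)$.

**Step 3: removing the fluctuation.** Define the $R$-periodic correction
$$y(\pi,\tau)=\sum_b\frac{g_b}{|g_b|^2}\int_0^\tau(\bar\psi_b-\psi_b)\,d\tau',$$
and set
$$\Psi(\pi,\tau)=\pi+\varepsilon u+\varepsilon^2y,\qquad\Phi_\varepsilon(\pi)=\Psi\big(\pi,(J(\pi)-J_0)/\varepsilon^2\big),$$
where $J_0$ is a constant. The distance bound is immediate.

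Expand $g_b(\Psi)=g_b+\varepsilon Dg_b[u]+O(\varepsilon^2)$. Since $\langle g_b,\partial_\tau u\rangle=0$, Lemma 2(a) gives
$$\omega_b(\Psi;\partial_\tau\Psi)=\varepsilon^2\psi_b+\varepsilon^2(\bar\psi_b-\psi_b)+O(\varepsilon^3)=\varepsilon^2\bar\psi_b+O(\varepsilon^3).\tag{6}$$
Because $dJ(X)=1$, we have $D\Phi_\varepsilon X=X+\varepsilon^{-2}\partial_\tau\Psi+O(\varepsilon)$. This vector has norm $O(1/\varepsilon)$. Its credit at $\Phi_\varepsilon(\pi)$ is $\omega_b(\pi;X)+\bar\psi_b+O(\varepsilon)$, which is at least $c$ by (4) and compactness.

**Step 4: injectivity.** Let $E(\pi,\tau)=J(\Psi(\pi,\tau))-J(\pi)$. Since $dJ(u)=0$ identically, $E$ is $O(\varepsilon^2)$-Lipschitz in $\pi$. The $\bar\psi_b$ sum to zero at each state, so (1) and (6) show that $E$ is $O(\varepsilon^3)$-Lipschitz in $\tau$.

Suppose $\Phi_\varepsilon(\pi)=\Phi_\varepsilon(\pi')$, and write $\alpha=|\pi-\pi'|$ and $\beta=|J(\pi)-J(\pi')|$. Equality of the returns of the images gives $\beta\le C\varepsilon^2\alpha+C\varepsilon\beta$, so $\beta\le C\varepsilon^2\alpha$. Equality of the images gives $\alpha\le C\varepsilon(\alpha+\beta/\varepsilon^2)\le C\varepsilon\alpha$. Hence $\alpha=0$ for small $\varepsilon$.

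**Step 5: orbits.** The choice $J_0=J(p(0))$ fixes $p(0)$. Parametrise $p$ by its return. Periodic averaging shows that $\varepsilon\cdot\mathrm{length}(\Phi_\varepsilon\circ p)$ converges to the integral along $p$ of the $\tau$-mean of $|\partial_\tau u|$. That mean is at most $(1+\delta)\sum_\ell\mu_\ell+O(1/R)$. Apply (5), taking $\delta$ small and then $R$ large. ∎

Every smooth path in $\Pi_1$ along which all groups have positive credit is an orbit of a field to which the lemma applies. Indeed, its return has positive derivative by (1). Parametrise the path by return, extend it slightly, put $X(\pi)=p'(J(\pi))$, and rescale.

**Lemma 6.** *For such a path, let $\varepsilon$ be small and $0<\eta\le c\varepsilon$. Cut $\Phi_\varepsilon\circ p$ into arcs of length $\eta$, the last possibly shorter. The cut points, including both ends, are the iterates from $p(0)$ of a quadratic HAML algorithm, under all orders. They lie in $\Pi_1$ and $(\varepsilon+C\varepsilon^2+\eta)$-trace $p$.*

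*Proof.* By Lemma 1, Lemma 4 applies with $\theta$ proportional to $\varepsilon$. The cut points are distinct, so Lemma 5 applies to the map sending each to the next. The tracing bound follows from the triangle inequality. ∎

## C Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 2

Rescale $X$ so that $dJ(X)=1$, let $\varphi_t$ be its flow, and apply Lemma 1. Put $h=c\varepsilon^2$ with $c$ small. For every $x$ whose orbit stays in $U'$ during $[0,h]$, define
$$F(\Phi_\varepsilon(x))=\Phi_\varepsilon(\varphi_h(x)).$$
By injectivity, $F$ is a well-defined continuous map on a compact set. The arc from $\Phi_\varepsilon(x)$ to its image has length at most $Ch/\varepsilon$. Lemmas 4 and 5 therefore give one algorithm that realises $F$ under all orders.

Let $\pi_0\in U$. The map $x\mapsto\pi_0+x-\Phi_\varepsilon(x)$ sends the closed $2\varepsilon$-ball about $\pi_0$ into itself. By Brouwer's theorem, $\pi_0=\Phi_\varepsilon(x_0)$ for some $x_0$ in that ball.

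An orbit segment in $U$ lasts at most $\max J-\min J$. By Grönwall's inequality, $\varphi_t(x_0)$ stays within $O(\varepsilon)$ of $\varphi_t(\pi_0)$, and hence in $U'$, for the duration of the segment and one further step. The run $\pi_k=\Phi_\varepsilon(\varphi_{kh}(x_0))$ thus $O(\varepsilon)$-traces the segment, uniformly in $\pi_0$. Rescaling $\varepsilon$ finishes the proof. ∎

### C.2 Proof of Theorem 1

Property 3 clearly implies Property 1.

**Property 2 implies Property 3.** Put
$$p_\delta(t)=p(t)+\delta\int_0^te^{\kappa t'}\sum_bg_b(p(t'))\,dt'.$$
Then $|p_\delta(t)-p(t)|\le C\delta e^{\kappa t}/\kappa$. If $\delta e^\kappa\le1$ and $\kappa$ is large, every coalition satisfies
$$\omega_B(p_\delta;p_\delta')\ge\omega_B(p;p')+\delta e^{\kappa t}(c-C/\kappa)>0,$$
with $c,C$ independent of $\delta$ and $\kappa$. Fix such a $\kappa$. For small $\delta$, the path $p_\delta$ is regular, starts at $p(0)$, and is as close to $p$ as we wish. Apply Lemma 6.

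**Property 1 implies Property 2.**

**Step 1: no lending between coalitions.** On the regular set, let $\mathcal D=\bigcap_B\ker\omega_B$, where $B$ ranges over coalitions. The forms $\omega_B$ are pointwise independent. We show that $\mathcal D$ is closed under Lie brackets.

Let $X,Y$ be smooth fields with values in $Z_b$ and $Z_{b'}$. Their bracket takes values in $T_b+T_{b'}$. For any slot $a$, differentiate $\langle g_a,X\rangle=\langle g_a,Y\rangle=0$ and use Lemma 2(a) to obtain
$$\omega_a([X,Y])=H(X_a,Y)-H(Y_a,X).$$
So the bracket has credit $H(X,Y)$ at $b$ and $-H(X,Y)$ at $b'$. This number is zero if $b=b'$, or if the two slots lie in different coalitions. Consequently $[Z,Z]\subset\mathcal D$, and brackets across coalitions lie in $Z$.

At a regular policy, take a spanning tree of links in each coalition. For each edge, choose fields $X,Y$ as above with $H(X,Y)\neq0$. Their brackets, together with a frame of $Z$, form a local frame of $\mathcal D$.

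To prove $[Z,\mathcal D]\subset\mathcal D$, it therefore suffices to consider $[X',[X,Y]]$, where $X,Y$ belong to slots of one coalition $B$ and $X'$ takes values in some $Z_a$.

- If $a\in B$, this field takes values in $\bigoplus_{b\in B}T_b$. It annihilates the function $\pi\mapsto V_\pi$, because $X,Y,X'$ do. By (1), it lies in $\mathcal D$.
- If $a\notin B$, the Jacobi identity writes it as $[[X',X],Y]+[X,[X',Y]]$. This lies in $[Z,Z]\subset\mathcal D$.

Finally, $[[X,Y],Y']=[X,[Y,Y']]-[Y,[X,Y']]\in\mathcal D$ for every field $Y'$ in $\mathcal D$. Thus $\mathcal D$ is involutive. By Frobenius' theorem, near every regular policy there are smooth functions $\phi=(\phi_m)$ and a smooth invertible matrix $(\alpha_{Bm})$ with
$$\omega_B=\sum_m\alpha_{Bm}\,d\phi_m.\tag{7}$$

**Step 2: credit along a run.** Let a run $\varepsilon$-trace $p$, and let $\Gamma_k$ be the sum of all gains in step $k$. The gains at a state telescope to the expected joint advantage. The performance difference identity
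$$V_q-V_\pi=(I-\gamma P_q)^{-1}\,\mathbb E_{a\sim q}[A_\pi(\cdot,a)]$$
then gives $J(\pi_{k+1})-J(\pi_k)\ge\Gamma_k\min_sd(s)$. Hence
$$\sum_k\Gamma_k\le C.\tag{8}$$

On $[t_k,t_{k+1}]$, join $\pi_k$ to $\pi_{k+1}$ by moving the agents linearly, one at a time, in their update order. The resulting polygon $q$ satisfies $|q(t)-p(t)|\le2\varepsilon$. On this piece $0\le\mathbb E_{a\sim q}[A_{\pi_k}(s,a)]\le\Gamma_k$, so $\|Q_q-Q_{\pi_k}\|_\infty\le C\Gamma_k$.

Parametrise agent $i$'s segment by unit time. On it, $\omega_{s,i}(q;q')=G_{s,i}+O(\varepsilon\Gamma_k)$, because the step has length at most $2\varepsilon$. On the other agents' segments this credit is zero. By (8), for every slot $b$ and every interval $\mathcal I$,
$$\int_0^1|\omega_b(q;q')|\,dt\le C,\qquad\int_{\mathcal I}\omega_b(q;q')\,dt\ge-C\varepsilon.\tag{9}$$
Neither bound depends on the number of iterations.

**Step 3: passing to the limit.** Let $\mathcal I$ be a closed interval short enough that (7) holds near $p(\mathcal I)$. By (9) and the invertibility of $\alpha$, the total variation of $\phi\circ q$ on $\mathcal I$ is bounded as $\varepsilon\to0$. Write
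$$\int_{\mathcal I}\omega_B(q;q')-\int_{\mathcal I}\omega_B(p;p')=\int_{\mathcal I}\big(\alpha_B(q)-\alpha_B(p)\big)\,d\phi(q)+\int_{\mathcal I}\alpha_B(p)\,d\big(\phi(q)-\phi(p)\big).$$
The first term is $O(\varepsilon)$ by the variation bound. The second is $O(\varepsilon)$ by integration by parts. Letting $\varepsilon\to0$ in (9) gives $\int_{\mathcal I}\omega_B(p;p')\ge0$ for all short intervals. Continuity gives Property 2. ∎

## D Proof of Theorem 3

By Lemma 3, the integrand of $W(p)$ is finite and continuous. It vanishes when all credits are non-negative. If $\omega_b<0$, a small positive weight on $b$ alone makes it positive. This proves the statements about $W(p)$.

**Step 1: upper bounds.** Fix $\delta\in(0,1)$ and apply Lemmas 1 and 6 with $(1-\delta)\varepsilon$ in place of $\varepsilon$. When $\varepsilon$ and $\eta/\varepsilon$ are small, the resulting run $\varepsilon$-traces $p$. It has at most $1+\mathrm{length}/\eta$ steps, so
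$$\limsup\varepsilon\eta K_p(\varepsilon,\eta)\le\frac{W(p)+\delta}{1-\delta}.$$
Let $\delta\to0$. Keeping $\delta$ fixed and taking $\eta=c\varepsilon$ instead gives $K_p(\varepsilon,\infty)=O(\varepsilon^{-2})$.

**Step 2: splitting the tracing error.** Consider any tracing run with $K$ steps of length at most $\eta$. Its steps have length at most $2\varepsilon$, so we may assume $\eta\le2\varepsilon$. Let $z$ be the piecewise linear curve with $z(t_k)=\pi_k$, and let $u=z-p$. Then $|u|\le\varepsilon$ and $\int|z'|\le K\eta$.

By (2), the credit of $b$ along a chord, parametrised by unit time, is $G_b+O(\eta^2)$. With (8), this gives
$$\int\max\{0,-\omega_b(z;z')\}\le CK\eta^2,\qquad\int|\omega_b(z;z')|\le C+CK\eta^2.\tag{10}$$

Let $\mathcal P_t$ be the orthogonal projection onto $Z(p(t))$. Split $u=\xi+\zeta$, where
$$\xi=\mathcal P_tu,\qquad\zeta=\sum_b\langle g_b(p),u\rangle\frac{g_b(p)}{|g_b(p)|^2}.$$
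Both parts have norm at most $\varepsilon$. Since $\frac d{dt}\langle g_b(p),u\rangle=\omega_b(z;z')+O(1+\varepsilon|z'|)$, (10) yields
$$\int|\zeta'|\le C(1+K\eta\varepsilon).\tag{11}$$

**Step 3: the dual inequality.** Fix smooth weights $\lambda(t)\ge0$ with $\|\lambda(t)\|_{p(t)}\le1$. Constants may now depend on $\lambda$. Put
$$\mathcal R=\varepsilon+K\eta^2+K\eta\varepsilon^2,\qquad\mathcal B_t(v,v')=\sum_b\lambda_b(t)\,\langle Dg_b(p(t))[v],v'\rangle.$$
Taylor expansion of $g_b(z)$ about $p$ gives
$$\int\langle\lambda,\omega(z;z')\rangle=\int\langle\lambda,\omega(p;p')\rangle+\int\sum_b\lambda_b\langle g_b(p),u'\rangle+\int\mathcal B_t(u,u')+O(\mathcal R).$$
The second integral on the right is $O(\varepsilon)$ by integration by parts. In the third, all terms containing $\zeta$ contribute $O(\mathcal R)$ by (11), after integrating $\mathcal B_t(\zeta,\xi')$ by parts.

Differentiating $\xi=\mathcal P_tu$ gives $\xi'=\mathcal P_tu'+O(\varepsilon)$. By Lemma 2(a), the remaining term is
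$$\mathcal B_t(\xi,\xi')=H_p(\Lambda\xi',\xi)=\tfrac12\tfrac d{dt}H_p(\Lambda\xi,\xi)+\big\langle\lambda,\Theta(\xi,\mathcal P_tu')\big\rangle+O(\varepsilon^2).$$
The total derivative integrates to $O(\varepsilon^2)$. By (3), the transfer term is at most $|\xi|\,|u'|\le\varepsilon(|z'|+C)$. Combining these estimates with the first bound in (10),
$$-\int_0^1\langle\lambda,\omega(p;p')\rangle\,dt\le\varepsilon\eta K\big(1+C\eta/\varepsilon+C\varepsilon\big)+C\varepsilon.\tag{12}$$

**Step 4: optimising the weights.** For each $t$, choose $\lambda\ge0$ with $\|\lambda\|_{p(t)}<1$ whose objective is within $\delta$ of the supremum. By continuity, it stays feasible and within $2\delta$ of optimal nearby. The constraints are convex, so a partition of unity gives smooth weights for which the left side of (12) is at least $W(p)-2\delta$.

Hence $\liminf\varepsilon\eta K_p(\varepsilon,\eta)\ge W(p)$. If $W(p)>0$, then (12) with $\eta=2\varepsilon$ gives $K_p(\varepsilon,\infty)\ge c\varepsilon^{-2}$ for small $\varepsilon$. ∎

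## E Proofs of Theorem 4 and Corollary 1

### E.1 Proof of Theorem 4

**Step 1: generic links.** Fix an interior policy $\pi$. The map $r\mapsto Q_\pi$ is a linear bijection. Decompose each $\mathbb R^{\mathcal A^i}$ as $\mathbb R\pi^i(\cdot|s)\oplus T_{s,i}$. The vectors $g_{s,i}$ and the forms $H_\pi|_{T_{s,i}\times T_{s,j}}$, $i<j$, are then distinct blocks of the tensor $Q_\pi(s,\cdot)$. Together they are a surjective linear function of $r$.

Thus $g_{s,i}=0$ has codimension $|\mathcal A^i|-1$ in reward space. Given non-zero $g$'s, Lemma 2(b) shows that a missing link $ij$ imposes $(|\mathcal A^i|-2)(|\mathcal A^j|-2)$ independent linear conditions on its own block. Taking $\pi$ uniform proves the first assertion.

**Step 2: avoiding irregular policies.** Now let all agents have at least three actions. Call the case of two agents with exactly three actions each *exceptional*. Let $\Sigma_r$ be the set of interior policies outside $\Pi_1$. Unless the case is exceptional, add to it those at which some state's link graph is disconnected.

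A disconnected graph lacks every link across some cut. Outside the exceptional case, this imposes at least two conditions. So for each $\pi$, the set $\{r:\pi\in\Sigma_r\}$ has codimension at least two.

The set of pairs $(r,\pi)$ with $\pi\in\Sigma_r$ is semi-algebraic. A semi-algebraic set whose fibres have constant dimension has the dimension of its base plus that of a fibre [21]. Partitioning by fibre dimension and using both projections, we find that $\dim\Sigma_r\le\dim T-2$ for almost every $r$.

Joint improvement is open in the $C^1$ topology. Contract the given path slightly towards $\pi_0$ to make it interior, and approximate it by a polynomial path $p$ with $p(0)=\pi_0$. The vectors $v$ for which $p(t)+tv$ meets $\Sigma_r$ have the form $(\pi-p(t))/t$ with $\pi\in\Sigma_r$ and $t\in(0,1]$. They form a set of dimension less than $\dim T$. After adding $tv$ for a suitable small $v$, we may assume that $p$ avoids $\Sigma_r$. Outside the exceptional case, Lemma 6 now proves Statement 1.

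**Step 3: the exceptional case.** Here the link at $s$ is absent exactly when $\det A_\pi(s,\cdot,\cdot)=0$. This determinant depends on $\pi$ only through $V_\pi$. Along $p$ it is rational in $t$ and non-zero at $t=0$. Links are therefore absent at only finitely many times.

Let $t_*$ be one of them. By (1), $\pi\mapsto V_\pi$ is a submersion on $\Pi_1$, so there are local coordinates $(V,z)$ near $p(t_*)$. Choose a tangent vector $v$ at $p(t_*)$ that splits each state's total credit along $p'(t_*)$ equally between the two agents. By (1), $dV(v)=dV(p'(t_*))$.

Keep $V(t)$ unchanged, and add to $z(t)$ the bump
$$(t-t_*)\,\chi\big((t-t_*)/\delta\big)\,\big(dz(v)-z'(t_*)\big),$$
where $\chi$ is smooth and compactly supported, with $\chi(0)=1$. The path moves by $O(\delta)$, and its velocity at $t_*$ becomes $v$. Its total credits $(I-\gamma P_\pi)V'(t)$ remain positive for small $\delta$.

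Do this at each of the finitely many times. Since $V(t)$ is unchanged, links are absent at the same times as before. At those times every slot now has positive credit. Thus all groups have positive credit throughout, and Lemma 6 proves Statement 1.

**Step 4: reaching the equilibrium.** Let $\pi^*$ be a strict Nash equilibrium at the end of the path. The construction above ends at an interior policy $\pi_K$ arbitrarily close to $\pi^*$. In the step $\pi_K\to\pi^*$, each $\tilde g_b$ is close to $g_b(\pi^*)$. Its unique largest entry is therefore at the action of $\pi^*$, and all gains are positive in every order.

Append this step and apply Lemma 5 to the finite set $\{\pi_0,\dots,\pi_K\}$. At $\pi^*$, every unilateral move has negative gain, so the algorithm stays there. This proves Statement 2.

**Step 5: the converse for one state.** With one state, an agent's gain is the increase in expected reward caused by its move. Staying put is feasible, so the gain is at least the drift, which is positive whenever the agent moves.

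Follow the agent-by-agent polygon of the run until it is close to $\pi^*$. Then move the agents to $\pi^*$ one at a time, as in Step 4. After discarding trivial segments, we have a finite polygon on each segment of which $J$ has a constant positive slope.

Extend the end segments linearly and convolve with a narrow symmetric mollifier. The smoothed path stays in $\Pi$ and keeps its endpoints. Near a corner, its velocity is a convex combination of two directions in which $dJ>0$. By (1), it is jointly improving. This proves Statement 3. ∎

### E.2 Proof of Corollary 1

For a deterministic policy $\pi$ and a joint action $a\ne\pi(s)$, the advantage $A_\pi(s,a)$ is a non-zero linear function of $r$. So for almost every $r_0$, every deterministic Nash equilibrium $\pi^*$ is strict.

Such an equilibrium never uses $\dagger$. Since $d>0$, agent 1's policy is optimal from every state against the others. Never playing $\dagger$ yields a value of at least $0$. Playing it at $s$ yields at most $1/(1-\gamma)-L<0$ there.

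Let $p$ be the segment from the uniform policy to $\pi^*$. Along it, $\dagger$ has probability $(1-t)/|\mathcal A^1|$ at every state. The penalty's contribution to $V_{p(t)}$ is therefore independent of the state, and its contribution to each state's total credit is exactly $L/|\mathcal A^1|$. The reward $r_0$ contributes at least $-1/(1-\gamma)$ per agent. Hence
$$\sum_i\omega_{s,i}(p;p')\ge\frac L{|\mathcal A^1|}-\frac n{1-\gamma}>0,$$
and Statement 2 of Theorem 4 applies. ∎
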